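\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\w}{\bm{w}}
\newcommand{\g}{\bm{g}}
\newcommand{\vv}{\bm{v}}
\newcommand{\uu}{\bm{u}}
\newcommand{\bb}{\bm{b}}
\newcommand{\Ot}{\widetilde{\mathcal{O}}}

\begin{document}

\title{Smoothing and Barrier Algorithms Need Polynomially Many Newton Steps on Gaussian Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Newton continuation methods are widely expected to need few steps per halving of their parameter when the data are random. We show that this expectation fails for tall Gaussian data. Consider a convex quadratic program with $N$ Gaussian constraints in dimension $m\le N^{1/10}$. While the duality gap changes by a bounded factor, $T$ steps of long-step primal--dual path following, started at a central point well inside the feasible set, come close to at most $100T$ of these constraints. This holds for every choice of step lengths and centering parameters in the wide neighborhood. Consequently, reducing the gap by a constant factor takes $\Omega(m/\log N)$ steps with high probability, both for the hard-margin $\ell^1$--$\ell^2$ Support Vector Machine (SVM) on two Gaussian classes and for Gaussian linear programs. We also show that guarded Newton steps on the smoothed hinge loss can need $m^{1/9}$ passes over a Gaussian dataset to get through $\mathcal{O}(\log\log N)$ halvings of the smoothing parameter.
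\end{abstract}

\section{Introduction}

On a large dataset the cost of a Newton step is dominated by one pass over the data, so the number of steps decides whether Newton's method is worth using. For data $(\bm{x}_i,y_i)\in\R^m\times\{\pm1\}$, $i=1,\dots,N$, Emirahmetoglu, Hajewski, Oliveira and Stewart \cite{EHOS} train an SVM by minimizing
\begin{equation}\label{eq:smooth}
f_\alpha(\w)=\frac\lambda2\|\w\|^2+\mu\|\w\|_1+\frac1N\sum_{i=1}^N\varphi_\alpha(y_i\bm{x}_i^T\w-1),\qquad \varphi_\alpha(s)=\frac{\sqrt{\alpha^2+s^2}-s}{2},
\end{equation}
for a decreasing sequence of values of $\alpha$. They give a partial argument that each reduction of $\alpha$ costs a bounded number of Newton steps, and they raise the possibility that the bound does not depend on the dataset.

The same expectation is much older for the logarithmic barrier, which is also used to train SVMs \cite{FM}. With $n$ inequalities, the best worst-case bound for following its central path is $\mathcal{O}(\sqrt n)$ steps per halving of the duality gap. Mizuno, Todd and Ye \cite{MTY} argued that long steps should need only $\mathcal{O}(\log n)$, using a probabilistic assumption that they acknowledged to be nonrigorous. Rigorous analyses of random linear programs \cite{AJPY,Ye} give polynomial upper bounds.

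The known lower bounds use specially constructed instances. The closest to ours is that of Todd and Ye \cite{TY}, in which long-step primal--dual methods need $\Omega(n^{1/3})$ steps to reduce the gap by a constant factor. Others appear in \cite{ABGJ,DNT,Powell}. We know of no earlier polynomial lower bound for long-step methods on independent Gaussian data.

This paper proves such bounds for both kinds of method. Each point far from the margin receives a small multiplier. When $N$ is large, these points together balance the objective until $\alpha$ is tiny, and by then a single constraint is invisible to Newton's method unless the iterate almost touches it. That many inactive constraints can push the central path against the boundary is the idea behind \cite{DNT}. We show that Gaussian data do this unaided, and that long steps do not escape the effect. The proof must handle three difficulties:
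\begin{itemize}
\item The step lengths and centering parameters may depend on the whole dataset.
\item The iterates may leave the central path, so the multipliers depend on the entire history of the run.
\item An untouched constraint has a small influence on each step, and this influence might be amplified over many steps.
\end{itemize}

Section~\ref{sec:alg} describes the algorithms and states the results. Section~\ref{sec:ipm} analyzes path following, Section~\ref{sec:smooth} analyzes the smoothing algorithm, and Section~\ref{sec:concl} discusses the scope of the results. Throughout, $\|\cdot\|$ is the 2-norm, $\bm{e}$ is the vector of ones, and $L=\log N$. ``With high probability'' means with probability tending to one as $N\to\infty$.

\section{Algorithms and results}\label{sec:alg}

\subsection{Path-following algorithm}

Let $\g_1,\dots,\g_N$ be independent $\mathcal{N}(\bm0,I_m)$ vectors, and put $\bb_i=(1,\g_i)$. The variables are $\vv=(z,\w)\in\R\times\R^m$ and possibly some auxiliary variables; $\uu$ denotes all of them together. We minimize a convex quadratic or linear function $q(\uu)$ subject to the \emph{data constraints}
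\begin{equation}\label{eq:data}
s_i(\uu):=\bb_i^T\vv=z+\g_i^T\w\ge0,\qquad i=1,\dots,N.
\end{equation}
There may also be linear equations, and affine \emph{side constraints} $s_i(\uu)\ge0$ for $N<i\le n$, where $n\le N+N^{1/4}$. The objective, the equations and the side constraints are not random.

A pair $(\uu,\bm\theta)$ is \emph{feasible} if $\uu$ satisfies the equations, all $s_i$ and $\theta_i$ are positive, and $\nabla q(\uu)-n^{-1}\sum_i\theta_i\nabla s_i$ is normal to the affine space defined by the equations. Put $\omega_i=\theta_is_i$. The duality gap is $\alpha=n^{-1}\sum_i\omega_i$, and the pair is \emph{central} if every $\omega_i$ equals $\alpha$.

A Newton step with length $\eta\in[0,1]$ and target $\tau\in[0,\alpha]$ moves to a feasible pair whose increments satisfy
\begin{equation}\label{eq:newton}
s_i\,\Delta\theta_i+\theta_i\,\Delta s_i=\eta\,(\tau-\omega_i),\qquad i=1,\dots,n.
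\end{equation}
Fix $\gamma\in(0,1)$. A \emph{run} is any sequence of such steps whose iterates lie in the wide neighborhood $\min_i\omega_i\ge\gamma\alpha$. This covers the standard short-step, long-step and predictor--corrector methods \cite{KMY,MTY}.

With $\delta=N^{-1/6}$, the set of data constraints \emph{touched} by time $t$ is
\[
I_t=\{\,i\le N\mid s_{r,i}\le\delta\text{ for some }r\le t\,\},\qquad I_{-1}=\emptyset .
\]

\begin{theorem}\label{thm:touch}
Fix $\gamma\in(0,1)$ and $K\ge1$, and let $L\le m\le N^{1/10}$. With high probability the following holds simultaneously for all runs of $T\le m$ steps. If the run starts at a central pair with $I_0=\emptyset$, and $z_0,\alpha_0,\dots,\alpha_T\in[1/K,K]$, then $|I_T|\le100\,T$.
\end{theorem}

We apply this to two problems. Fix $\kappa\ge8$.

The first is the hard-margin form of \eqref{eq:smooth}. Let $\bm{x}_i\sim\mathcal{N}(y_i\bm\nu,I_m)$ be independent, where $\bm\nu=\kappa\sqrt{L/m}\,\bm e$. For any $\lambda,\mu\ge0$, not both zero, consider
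\begin{equation}\label{eq:svm}
\min\ \frac\lambda2\|\w\|^2+\mu\|\w\|_1\quad\text{subject to}\quad y_i\bm{x}_i^T\w\ge1,\quad i=1,\dots,N.
\end{equation}
This has the form \eqref{eq:data} with the equation $z=\bm\nu^T\w-1$. If $\mu>0$, the $\ell^1$ term is written as $\mu\sum_j\zeta_j$ with side constraints $\zeta_j\pm w_j\ge0$.

The second is the linear program
\begin{equation}\label{eq:lp}
\min\ z\quad\text{subject to \eqref{eq:data} and}\quad w_1=1/(\kappa\sqrt L).
\end{equation}
The value of $w_1$ only fixes the scale. The dual of \eqref{eq:lp} is Karmarkar's form $\min\{\bm\xi^T\bm{x}\mid A\bm{x}=\bm0,\ \bm e^T\bm{x}=1,\ \bm{x}\ge\bm0\}$, where all entries of $A\in\R^{(m-1)\times N}$ and $\bm\xi$ are independent standard Gaussians.

\begin{theorem}\label{thm:lower}
Fix $\gamma\in(0,1)$, $\kappa\ge8$ and $z_0\ge1$, and let $L\le m\le N^{1/10}$. There is a constant $c>0$ such that the following holds with high probability, for \eqref{eq:svm} and for \eqref{eq:lp}. Every run that starts at a central pair with $z=z_0$, and whose gap never exceeds $\alpha_0$, takes at least $cm/\log N$ steps to reduce the gap to $c\alpha_0$.
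\end{theorem}

We shall see that all data slacks at the starting point lie in $[z_0/2,3z_0/2]$, so the run begins far from every data constraint. For linear programs the gap never increases, so the condition on it is automatic.

For $m=\lfloor N^{1/10}\rfloor$ the bound is polynomial in $N$. The weighted barrier of Lee and Sidford \cite{LS} needs only $\sqrt m$ steps on a linear program, up to logarithmic factors. Thus the ordinary barrier is polynomially slower on these random instances than the weighted barrier is in the worst case.

\subsection{Smoothing algorithm}

The algorithm of \cite{EHOS} with $\mu=0$ takes \emph{guarded Newton steps}
\[
\w_{t+1}=\w_t-\eta_t\,[\operatorname{Hess}f_{\alpha_{t+1}}(\w_t)]^{-1}\nabla f_{\alpha_{t+1}}(\w_t).
\]
We allow any $0<\alpha_{t+1}\le\alpha_t$, and any $\eta_t\in[0,1]$ with $f_{\alpha_{t+1}}(\w_{t+1})\le f_{\alpha_{t+1}}(\w_t)$. The next theorem uses two Gaussian clouds with identity covariance, as do the synthetic experiments in \cite{EHOS}.

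\begin{theorem}\label{thm:smooth}
Let $\bm{x}_i\sim\mathcal{N}(y_i\bm e,I_m)$ be independent, with $N=m^2$, $0<\lambda\le1/N$ and $\mu=0$. Put $\alpha_c=2\sqrt\lambda/m$. With high probability the following holds. If $L\alpha_c\le\alpha_0\le L^{3/2}\alpha_c$ and $\w_0$ minimizes $f_{\alpha_0}$, then every sequence of guarded Newton steps satisfies
\[
f_\alpha(\w_t)\ge(1+m^{-1/2})\min_{\w}f_\alpha(\w)\qquad\text{for all }t\le m^{1/9}\text{ and }0\le\alpha\le\alpha_c .
\]
\end{theorem}

Only $\mathcal{O}(\log\log N)$ halvings separate $\alpha_0$ from $\alpha_c$. So the number of steps needed per halving has no dataset-independent bound, whatever the schedule and the guarded line search. The lemmas of \cite{EHOS} hold the distribution and $\lambda$ fixed, and are not contradicted.

\section{Convergence rate of path following}\label{sec:ipm}

We show that each run stays very close to a \emph{model run}, which depends only on $2T+1$ rounded scalars and on the constraints already touched. Each new contact is then a coincidence of probability $N^{-\Omega(1)}$. Choosing the scalars can arrange only $\mathcal{O}(T)$ such coincidences.

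In this section $N$ is large, and $c,C$ denote positive constants that depend only on the fixed parameters. We put $\varepsilon=N^{-1/3}$.

\subsection{Properties of the data}

We use two standard facts.
\begin{itemize}
\item With high probability, each half-space of Gaussian measure $p$ contains between $Np/2-CmL$ and $2Np+CmL$ of the $\g_i$. This follows from the relative Vapnik--Chervonenkis bounds \cite[\S5.1]{BBL}.
\item For $k\ge l$, all singular values of a $k\times l$ standard Gaussian matrix are within $\sqrt l+t$ of $\sqrt k$, except with probability $2e^{-t^2/2}$ \cite[Thm.~II.13]{DS}.
\end{itemize}
Call data constraint $i$ \emph{typical} at $\vv$ if $z/100\le\bb_i^T\vv\le2z$.

\begin{lemma}\label{lem:data}
With high probability:
\begin{itemize}
\item[(a)] $\|\g_i\|\le3\sqrt m$ for all $i$.
\item[(b)] Each half-space of measure $p$ contains between $Np/2-N^{0.11}$ and $2Np+N^{0.11}$ of the $\g_i$.
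\item[(c)] $\|\sum_{i\in I}x_i\g_i\|\ge\frac12\sqrt m\,\|\bm{x}\|$ for all $\bm{x}\in\R^I$ whenever $|I|\le m/(100L)$.
\item[(d)] If $\vv$ satisfies \eqref{eq:data} strictly, then $z>0$, $\|\w\|\le z/\sqrt L$, and at most $N^{0.14}$ constraints are atypical at $\vv$.
\end{itemize}
\end{lemma}

\begin{proof}
Parts (a)--(c) follow from the two facts and union bounds. For (d) we may assume $\w\ne\bm0$. The half-space $\{\g\mid z+\g^T\w<0\}$ contains no data, so its measure is at most $2N^{-0.89}$ by (b). Hence $z/\|\w\|\ge\sqrt{1.77L}$. Each half-space $\{\pm\g^T\w>0.99z\}$ then has measure at most $N^{-0.867}$, and (b) applies again.
\end{proof}

From now on we assume (a)--(d). Through Section~\ref{sec:count}, the run satisfies the hypotheses of Theorem~\ref{thm:touch}.

\subsection{Bounds on the iterates}

Put $\rho_i=\Delta s_i/s_i$, so that $\rho_i>-1$. By \eqref{eq:newton}, the new multiplier and product are
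\begin{equation}\label{eq:update}
\theta_i^+=\frac{\eta\tau+\omega_i(1-\eta-\rho_i)}{s_i},\qquad \omega_i^+=\Omega(\omega_i,\rho_i),
\end{equation}
where
\begin{equation}\label{eq:Omega}
\Omega(\omega,\rho)=(1-\eta)\omega+\eta\tau+\big[\rho\eta(\tau-\omega)-\rho^2\omega\big].
\end{equation}
The bracket equals $\Delta\theta_i\Delta s_i$, and it is at most $\eta^2(\tau-\omega)^2/(4\omega)$. Also, convexity of $q$ shows that any two feasible pairs satisfy
\begin{equation}\label{eq:mono}
\sum_{i=1}^n(\theta_i-\theta_i')(s_i-s_i')\ge0 .
\end{equation}

\begin{lemma}\label{lem:bounds}
For $t\le T$ we have $\gamma/K\le\omega_{t,i}\le K/\gamma$ and $c_1\le z_t\le C_1$, where $c_1,C_1>0$ are constants. If $i\le N$ and $i\notin I_{t-1}$, then $\theta_{t,i}\le C/\delta$. This last bound also holds for $t=T+1$, after any further Newton step.
\end{lemma}

\begin{proof}
The lower bound on $\omega$ is the neighborhood condition. The bound on the bracket gives $\omega^+\le\omega\,(1+\eta(\tau-\omega)/(2\omega))^2$. This is at most $\omega$ if $\omega\ge\tau$, and at most $\tau^2/\omega\le\alpha/\gamma$ otherwise. The upper bound follows by induction.

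By \eqref{eq:mono}, $\sum_i(\omega_{t,i}s_{0,i}/s_{t,i}+\omega_{0,i}s_{t,i}/s_{0,i})\le2Kn$. Keeping only the constraints typical at both times gives $z_0/z_t+z_t/z_0\le C$.

Finally, $\theta_i^+\le(\tau+2\omega_i)/s_i$ by \eqref{eq:update}, and $\theta_{0,i}=\alpha_0/s_{0,i}$.
\end{proof}

So each $\vv_t$ lies in the compact convex set
\[
\mathcal V=\{(z,\w)\mid c_1\le z\le C_1,\ \|\w\|\le z/\sqrt L\}.
\]
At most $2N^{0.24}$ data constraints are ever atypical during the run, and these include $I_T$.

\subsection{Replacing sums by expectations}

Let $\g\sim\mathcal N(\bm0,I_m)$ be a fresh vector and put $\bb=(1,\g)$. Expectations $\E$ and norms $|\cdot|_p=(\E|\cdot|^p)^{1/p}$ refer to $\g$ alone. To \emph{clip} a number to an interval means to replace it by the nearest point of that interval.

Let $S(\vv)$ be $\bb^T\vv$ clipped to $[c_1/100,\,2C_1]$. Take any points $\vv_0,\dots,\vv_T\in\mathcal V$ and any parameter vector
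\[
\bm\pi=(\alpha_0,\eta_0,\tau_0,\dots,\eta_{T-1},\tau_{T-1})\in[1/K,K]\times([0,1]\times[0,K])^T .
\]
Define the following functions of $\g$:
\[
S_t=S(\vv_t),\qquad \rho_t=S_{t+1}/S_t-1,\qquad W_0=\alpha_0,
\]
and let $W_{t+1}$ be $\Omega(W_t,\rho_t)$, evaluated with $\eta_t,\tau_t$ and clipped to $[\gamma/K,K/\gamma]$. Put
\[
\bm\Phi_t=\E\,[\,\bb\,W_t/S_t\,].
\]
For an actual run, $W_t(\g_i)=\omega_{t,i}$ and $S_t(\g_i)=s_{t,i}$ whenever $i$ is typical at all times up to $t$.

\begin{lemma}\label{lem:lln}
With high probability, for all runs under consideration and all $t\le T$,
\begin{gather*}
|\alpha_t-\E W_t|\le C\varepsilon,\qquad \frac1n\sum_{i=1}^n(\omega_{t,i}-\alpha_t)^2\le\operatorname{Var}W_t+C\varepsilon,\\
\Big\|\frac1n\sum_{i\le N,\ i\notin I_{t-1}}\theta_{t,i}\bb_i-\bm\Phi_t\Big\|\le C\varepsilon .
\end{gather*}
\end{lemma}

\begin{proof}
Consider the functions $W_t$, $W_t^2$ and $\bm a^T\bb\,W_t/S_t$ with $\|\bm a\|=1$. They are uniformly sub-Gaussian. They depend on $\mathcal{O}(m^2)$ bounded real parameters, with Lipschitz constant at most $C^m(1+\|\g\|)^2$. A net of mesh $C^{-m}N^{-2}$ in these parameters has $\exp(\mathcal{O}(m^3))$ points, since $L\le m$. Sub-Gaussian concentration and a union bound show that all sample means of these functions are within $C\sqrt{m^3/N}\le\varepsilon$ of their expectations.

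The remaining errors come from the atypical constraints, the side constraints, and the factor $N/n$. By Lemmas~\ref{lem:data}(a) and~\ref{lem:bounds}, they total at most $CN^{-3/4}\sqrt m/\delta\le\varepsilon$.
\end{proof}

\subsection{Length of a run}

We first compare two copies of the scalar recursion. Primes refer to a second choice of points and parameters.

\begin{lemma}\label{lem:compare}
Put $P_{r,t}=\prod_{r<j<t}(1-\eta_j/2)$. Pointwise in $\g$,
\begin{multline*}
|W_t-W_t'|\le C\exp\Big(C\sum_{r<t}|\rho_r'|\Big)\Big[(t+1)\|\bm\pi-\bm\pi'\|_\infty\\
+\sum_{r<t}P_{r,t}\big(\eta_r|\tau_r-W_r|+|\rho_r|+|\rho_r'|\big)\,|\rho_r-\rho_r'|\Big].
\end{multline*}
If $\sum_{r<t}\|\vv'_{r+1}-\vv'_r\|\le V$, then the exponential factor has $|\cdot|_p$ norm at most $Ce^{CV^2}$ for each fixed $p$.
\end{lemma}

\begin{proof}
Clipping is nonexpansive, and $\Omega$ is Lipschitz in $(\eta,\tau)$. For equal parameters,
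\begin{multline*}
\Omega(W,\rho)-\Omega(W',\rho')=(1-\eta-\eta\rho'-\rho'^2)(W-W')\\
+\big(\eta(\tau-W)-(\rho+\rho')W\big)(\rho-\rho').
\end{multline*}
The first coefficient has absolute value at most $(1-\eta/2)e^{C|\rho'|}$. Iterating gives the inequality.

For the last claim, use $|\rho_r'|\le C|\bb^T(\vv'_{r+1}-\vv'_r)|$ and Jensen's inequality with weights proportional to $\|\vv'_{r+1}-\vv'_r\|$.
\end{proof}

For the actual run, let $W_t(\bm0)$ be the value of $W_t$ at $\g=\bm0$, and put
\[
\sigma_t=|W_t-W_t(\bm0)|_4,\qquad \beta_t=\eta_t(\alpha_t-\tau_t),\qquad \Lambda_t=\beta_t+\eta_t\sigma_t+\sqrt\varepsilon .
\]
Lemma~\ref{lem:lln} gives $|\alpha_t-W_t(\bm0)|\le\sigma_t+C\varepsilon$. Hence
\begin{equation}\label{eq:Lambda}
\eta_t|\tau_t-W_t(\bm0)|+\eta_t|\tau_t-W_t|_4\le C\Lambda_t .
\end{equation}

\begin{lemma}\label{lem:length}
We have $\|\vv_{t+1}-\vv_t\|\le C\Lambda_t$ and $\sum_{t<T}\Lambda_t\le C$.
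\end{lemma}

\begin{proof}
By \eqref{eq:mono}, the brackets in \eqref{eq:Omega} have a nonnegative sum. The Cauchy--Schwarz inequality and Lemma~\ref{lem:lln} then give
\[
\frac1n\sum_i\omega_i\rho_i^2\le\frac{\eta_t^2}{n}\sum_i\frac{(\tau_t-\omega_i)^2}{\omega_i}\le C\Lambda_t^2 .
\]
We have $|\bb^T\Delta\vv|\ge\|\Delta\vv\|$ on a half-space of measure at least $0.15$. By Lemma~\ref{lem:data}, at least $cN$ typical constraints come from this half-space. So the left side is at least $c\|\Delta\vv\|^2$, which proves the first claim.

Next, average \eqref{eq:Omega} over $i$. The function $(\tau-\omega)^2/\omega$ is Lipschitz on the range of $\omega$, so
\[
\alpha_{t+1}\le\alpha_t-\beta_t+\frac{\eta_t^2(\alpha_t-\tau_t)^2}{4\alpha_t}+C(\eta_t\sigma_t+\sqrt\varepsilon)\le\alpha_t-\frac34\beta_t+C(\eta_t\sigma_t+\sqrt\varepsilon).
\]
Put $V_t=\sum_{r<t}\Lambda_r$. Since $T\sqrt\varepsilon\le1$, summing gives
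\begin{equation}\label{eq:V}
V_{t+1}\le C_2\Big(1+\sum_{j\le t}\eta_j\sigma_j\Big).
\end{equation}

Now apply Lemma~\ref{lem:compare}, with the actual run as the primed sequence and the points $(z_r,\bm0)$ as the unprimed sequence. The latter produce the constants $W_r(\bm0)$. Here
\[
|\rho_r-\rho_r'|\le C(|\g^T\w_r|+|\g^T\w_{r+1}|),
\]
and every fixed $|\cdot|_p$ norm of this is $\mathcal{O}(L^{-1/2})$. H\"older's inequality, \eqref{eq:Lambda} and the first claim yield
\[
\sigma_j\le CL^{-1/2}e^{CV_j^2}\sum_{r<j}P_{r,j}\Lambda_r .
\]
Since $\sum_{j>r}\eta_jP_{r,j}\le2$ by telescoping,
\[
\sum_{j\le t}\eta_j\sigma_j\le CL^{-1/2}e^{CV_t^2}V_t .
\]
If $V_t\le2C_2$, the right side is at most $1$ for large $N$, and then \eqref{eq:V} gives $V_{t+1}\le2C_2$. As $V_0=0$, the second claim follows by induction.
\end{proof}

\subsection{Effects of the untouched constraints}

For $I\subseteq\{1,\dots,N\}$, let $q_I(\vv)$ be the minimum of $q$ over the auxiliary variables, subject to the equations and side constraints. We set $q_I(\vv)=+\infty$ unless $\vv\in\mathcal V$ and $\bb_i^T\vv\ge0$ for all $i\in I$. This is a closed convex function.

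For any $\uu'$ satisfying the equations, feasibility of the pair at time $t$ gives
\[
q(\uu')\ge q(\uu_t)+\frac1n\sum_i\theta_{t,i}\big(s_i(\uu')-s_{t,i}\big).
\]
Suppose $\uu'$ also satisfies the side constraints and those in $I_{t-1}$. Then these constraints contribute at least $-CN^{-3/4}\ge-\varepsilon^2$ to the right side. Hence, by Lemma~\ref{lem:lln}, there is a vector $\bm F_t$ such that
\begin{equation}\label{eq:subgrad}
q_{I_{t-1}}(\vv')\ge q_{I_{t-1}}(\vv_t)+\bm F_t^T(\vv'-\vv_t)-\varepsilon^2\quad\text{for all }\vv',\qquad\|\bm F_t-\bm\Phi_t\|\le C\varepsilon .
\end{equation}

Round $\bm\pi$ to a point $\bar{\bm\pi}$ of a fixed grid with at most $N^{2T+1}$ points, so that $\|\bm\pi-\bar{\bm\pi}\|_\infty\le\varepsilon$. The \emph{model run} $\bar\vv_0,\dots,\bar\vv_T$ is defined successively by
\begin{equation}\label{eq:model}
\bar{\bm\Phi}_t\in\partial q_{I_{t-1}}(\bar\vv_t),
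\end{equation}
where barred quantities are computed from $\bar{\bm\pi}$ and $\bar\vv_0,\dots,\bar\vv_t$.

\begin{lemma}\label{lem:stable}
The model run exists and is unique, and $|\bb_i^T(\vv_t-\bar\vv_t)|\le\delta$ for all $i\le N$ and $t\le T$.
\end{lemma}

\begin{proof}
Call $Y(S,\g)$ \emph{decreasing} if its difference quotients in $S\in[c_1/100,2C_1]$ are at most $-c$. For $\vv\in\mathcal V$, clipping changes $\bb^T\vv$ with probability at most $2N^{-0.49}$. Also $\E\,\bb\bb^T$ is the identity. So a bounded decreasing $Y$ satisfies
\begin{equation}\label{eq:strong}
(\vv-\vv')^T\,\E\big[\bb\,\big(Y(S(\vv))-Y(S(\vv'))\big)\big]\le-c\|\vv-\vv'\|^2\qquad(\vv,\vv'\in\mathcal V).
\end{equation}

There are two ways to write $W_t/S_t$ as $Y(S_t)$ with $Y$ decreasing. The first freezes $W_t$ and takes $Y(S)=W_t/S$. The second, for $t\ge1$, takes $Y(S)$ to be the median of the three decreasing functions
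\[
\frac{\gamma}{KS},\qquad\frac{\eta_{t-1}\tau_{t-1}+W_{t-1}(2-\eta_{t-1}-S/S_{t-1})}{S_{t-1}},\qquad\frac{K}{\gamma S}.
\]
The second form involves only earlier points, as does the first form when $t=0$. Thus \eqref{eq:model} is the optimality condition for minimizing $q_{I_{t-1}}$ plus a differentiable convex function. The domain is bounded and contains $\vv_t$, so a solution exists. It is unique by \eqref{eq:strong}.

Put $D_t=\|\vv_t-\bar\vv_t\|$ and $E_t=|W_t-\bar W_t|_2$. From \eqref{eq:subgrad} and \eqref{eq:model},
\[
(\bm F_t-\bar{\bm\Phi}_t)^T(\vv_t-\bar\vv_t)\ge-\varepsilon^2 .
\]
For either form of $Y$, combining this with \eqref{eq:strong} gives
\[
cD_t^2\le\varepsilon^2+\big(|Y(\bar S_t)-\bar Y(\bar S_t)|_2+C\varepsilon\big)D_t .
\]
The first form at time $t$ and the second at time $t+1$ therefore give
\begin{equation}\label{eq:D}
D_t\le C(E_t+\varepsilon),\qquad D_{t+1}\le C(E_t+D_t+\varepsilon)\le C(E_t+\varepsilon).
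\end{equation}

We show by induction that $D_t\le Cm\varepsilon$, which is less than $1/m$. This holds at $t=0$ because $E_0\le\varepsilon$. Suppose $D_r\le1/m$ for all $r\le t$. By Lemma~\ref{lem:length}, the model run has length at most $C$ up to time $t$. Moreover $|\rho_r-\bar\rho_r|_p\le C(D_r+D_{r+1})$. Lemma~\ref{lem:compare}, H\"older's inequality, \eqref{eq:Lambda} and \eqref{eq:D} give
\[
E_j\le Cm\varepsilon+C\sum_{r<j}(\Lambda_r+1/m)(E_r+\varepsilon),\qquad j\le t .
\]
The coefficients $\Lambda_r+1/m$ have a bounded sum. So Gronwall's inequality gives $E_t\le Cm\varepsilon$, and then $D_{t+1}\le Cm\varepsilon$, with constants independent of $t$.

Finally, $|\bb_i^T(\vv_t-\bar\vv_t)|\le Cm^{3/2}\varepsilon\le CN^{-11/60}\le\delta$.
\end{proof}

\subsection{Counting the touched constraints}\label{sec:count}

\begin{proof}[Proof of Theorem~\ref{thm:touch}]
For $\vv\in\mathcal V$ put $p(\vv)=\Pr[\bb^T\vv<0]$. We claim that
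\begin{equation}\label{eq:window}
\Pr\big[\,|\bb^T\vv|\le2\delta\,\big]\le C\delta L\,p(\vv)+N^{-3}.
\end{equation}
Let $a=z/\|\w\|\ge\sqrt L$. If $a>4\sqrt L$, the left side is at most $N^{-3}$. Otherwise it is at most $C\delta a\,e^{-a^2/2}\le C\delta a^2p(\vv)$. This proves \eqref{eq:window}.

Fix $T\ge1$, a grid point $\bar{\bm\pi}$, a set $I$ of $k\le N/2$ indices, and a first contact time $t_i\in\{1,\dots,T\}$ for each $i\in I$. These choices determine the sets $I_t$. They therefore determine a model run through \eqref{eq:model}, and $\bar\vv_t$ depends only on those $\g_i$ with $i\in I$ and $t_i<t$. If an actual run produces these choices, then by Lemma~\ref{lem:stable} the model run exists and
\begin{equation}\label{eq:event}
|\bb_i^T\bar\vv_{t_i}|\le2\delta\quad(i\in I),\qquad\bb_i^T\bar\vv_t\ge0\quad(i\notin I,\ t\le T).
\end{equation}

We bound the probability of \eqref{eq:event} under the unconditioned Gaussian law. Split it according to the least number $p=2^j/N$, $j\ge0$, that is at least $\max_tp(\bar\vv_t)$. There are at most $2L$ values of $p$.

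Reveal the vectors indexed by $I$ in order of $t_i$. By \eqref{eq:window}, the probability that they satisfy \eqref{eq:event} with all $p(\bar\vv_t)\le p$ is at most $(C\delta Lp)^k$. The other vectors are independent of the model run. If $j\ge1$, they must all avoid some half-space of measure greater than $p/2$, which has probability at most $e^{-Np/4}$. For $j=0$ we use $1\le2e^{-Np/4}$.

There are at most $(NT)^k/k!$ choices of $I$ and the contact times. Using $x^k/k!\le e^x$, their total probability is at most
\[
\sum_p\frac{(NT)^k}{k!}\,(C\delta Lp)^k\,2e^{-Np/4}\le4L\,(4C\delta LT)^k\le4L\,N^{-k/20},
\]
because $\delta T\le N^{-1/15}$. Summing over $k\ge100T$, over the $N^{2T+1}$ grid points and over $T\ge1$ gives $\mathcal{O}(L/N^2)$. The case $T=0$ holds by hypothesis.
\end{proof}

\subsection{Number of steps for SVMs and linear programs}

It remains to check the starting point, and to show that a small gap requires many touched constraints.

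For \eqref{eq:svm}, scale the objective so that $\lambda/\|\bm\nu\|^2+\mu\sqrt m/\|\bm\nu\|=1$. This only rescales the multipliers. Put $\Theta=n^{-1}\sum_{i\le N}\theta_i$. For \eqref{eq:lp}, feasibility gives $\Theta=1$. For \eqref{eq:svm}, eliminate $z$ and multiply the stationarity equations by $(\w,\bm\zeta)$ to get
\begin{equation}\label{eq:euler}
\Theta+\alpha=\lambda\|\w\|^2+\mu\sum_j\zeta_j\ge1 .
\end{equation}
The inequality uses $\bm\nu^T\w=1+z\ge1$.

\begin{lemma}\label{lem:start}
With high probability, a central pair with $z=z_0$ exists. Any such pair has all data slacks in $[z_0/2,3z_0/2]$, and $c\le\alpha_0\le C$.
\end{lemma}

\begin{proof}
Let $\w^\circ$ be the point of least norm on the hyperplane to which $\w$ is confined when $z=z_0$. Then $\|\w^\circ\|\le2z_0/(\kappa\sqrt L)$, so with high probability $|\g_i^T\w^\circ|\le3z_0/8$ for all $i$. Hence the slacks lie in $[z_0/2,3z_0/2]$ throughout the ball of radius $1/m$ about $\w^\circ$.

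On this ball the Hessian of $B(\w)=-\sum_{i\le N}\log s_i$ is at least $cN$ times the identity. The components of $\g_i$ along the hyperplane are independent of $\g_i^T\w^\circ$, so the gradient of $B$ along the hyperplane at $\w^\circ$ has norm at most $C\sqrt{Nm}$. Thus $B>B(\w^\circ)$ on the part of the hyperplane outside the ball.

The remaining terms of the barrier problem, after minimizing over $\bm\zeta$, are smallest on the hyperplane at $\w^\circ$. For \eqref{eq:lp} they are constant, and for \eqref{eq:svm} they are convex and symmetric in the coordinates. So the central point lies in the ball.

The slack bounds show that $\Theta/\alpha_0$ lies between two positive constants. This settles the bounds on $\alpha_0$ for \eqref{eq:lp}. For \eqref{eq:svm}, centrality of the side constraints gives $\mu\sum_j\zeta_j\le\mu\|\w\|_1+2m\alpha_0/n$. Since $\|\w\|\le C/\|\bm\nu\|$, \eqref{eq:euler} gives $c\le\alpha_0\le C$.

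Finally, $z$ varies continuously along the central path. It is less than $z_0$ for small $\alpha$, because $\w^\circ$ has positive slacks and minimizes the objective subject to $z\ge z_0$. It is unbounded as $\alpha\to\infty$, by Lemma~\ref{lem:data}(d) together with $\Theta=1$ or \eqref{eq:euler}. This gives existence.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Choose a constant $K\ge800\kappa$ with $z_0,\alpha_0\in[1/K,K]$. Suppose the gap first falls below $1/K$ at time $T+1$. It is enough to show that $T\ge cm/L$, so we may assume $T\le m$. By Theorem~\ref{thm:touch}, the set $I=I_T$ has at most $100T$ elements. All quantities below refer to time $T+1$.

We first check that
\begin{equation}\label{eq:final}
z\ge1/\kappa,\qquad\Theta\ge3/4,\qquad\Big\|\frac1n\sum_{i\le N}\theta_i\g_i\Big\|\le C\sqrt L .
\end{equation}
In both problems $\|\w\|\ge1/(\kappa\sqrt L)$, so the first bound follows from Lemma~\ref{lem:data}(d). The second follows from $\Theta=1$ or \eqref{eq:euler}.

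For the third bound in \eqref{eq:lp}, only the first coordinate of the vector is nonzero, and it is at most $\max_i|g_{i1}|\le2\sqrt L$ in absolute value. In \eqref{eq:svm}, stationarity bounds the norm by $\Theta\|\bm\nu\|+\lambda\|\w\|+\mu\sqrt m$. The objective is within $\alpha$ of its optimal value, so it is at most $C$. Hence $\Theta\le C$ and $\lambda\|\w\|\le C\sqrt\lambda$. By the normalization, all three terms are at most $C\|\bm\nu\|$. This proves \eqref{eq:final}.

Next we bound the contribution of the untouched data constraints, which have $\theta_i\le C/\delta$. The typical ones contribute at most $100\alpha/z\le1/8$ to $\Theta$, and the atypical ones contribute $o(1)$. Hence
\[
\frac1n\sum_{i\in I}\theta_i\ge\frac12 .
\]
For any unit vector $\bm a$, at most $2N^{0.11}$ indices have $\bm a^T\g_i>2\sqrt L$. Therefore
\[
\Big\|\frac1n\sum_{i\le N,\ i\notin I}\theta_i\g_i\Big\|\le2\sqrt L+CN^{-0.89}\sqrt m/\delta\le3\sqrt L .
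\]

If $|I|\le m/(100L)$, then \eqref{eq:final} and Lemma~\ref{lem:data}(c) give
\[
C\sqrt L\ge\Big\|\frac1n\sum_{i\in I}\theta_i\g_i\Big\|\ge\frac{\sqrt m}{4\sqrt{|I|}} .
\]
So in either case $100T\ge|I|\ge cm/L$.
\end{proof}

\section{Convergence rate of the smoothing algorithm}\label{sec:smooth}

We now prove Theorem~\ref{thm:smooth}. There are no multipliers to track here. Instead we show that the iterate stays near the span of the few data points it has met, so that the next data point blocks the line search. The notation $\Ot$ hides powers of $L$.

\subsection{Rescaling}

Rotate so that $y_i\bm{x}_i=(\sqrt m-\xi_i,\ \g_i)$, where $\xi_i\in\R$ and $\g_i\in\R^{m-1}$ are independent standard Gaussians. Write $\sqrt m\,\w=(1+H/\sqrt m,\ \uu)$. The scaled slacks are
\[
S_i=\sqrt m\,(y_i\bm{x}_i^T\w-1)=S_i^0+\g_i^T\uu,\qquad S_i^0=H-(1+H/\sqrt m)\,\xi_i .
\]
Put $A=(\alpha/\alpha_c)^2$ and $\chi=(m/\lambda)\varphi_{\sqrt m\alpha}$. Then $f_\alpha=(\lambda/m)(\frac12+G_A/\sqrt m)$, where
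\[
G_A(H,\uu)=H+\frac{H^2}{2\sqrt m}+\frac{\sqrt m}{2}\|\uu\|^2+\frac1N\sum_i\chi(S_i).
\]
The function $\chi$ is decreasing, and $\chi(S)\ge mN\max(0,-S)$. Direct differentiation gives $\chi(S)\le A/S$ and $|\chi^{(j)}(S)|\le6A/S^{j+1}$ for $S>0$ and $1\le j\le3$. For $S\ge1$ and $A\le L^3$ we also have $\chi(S)\ge A/(2S)$.

In this section put $\delta=m^{-1/8}$. Define $h_0$ by $N\Pr[\xi>h_0]=m^{1/5}$, and put $h_t=h_0-6\delta t$. Then $h_t\ge h_0-1/4$ for $t\le m^{1/9}$. Let
\[
U_t=\operatorname{span}\{\g_i\mid\xi_i>h_t\},\qquad h_{-1}=\infty,\quad U_{-1}=\{\bm0\}.
\]
By Gaussian and binomial tail bounds and the two facts of Section~\ref{sec:ipm}, the following hold with high probability.
\begin{itemize}
\item[(A1)] We have $|\xi_i|\le2\sqrt L$, $\|\g_i\|^2=(1+o(1))m$, and $|\g_i^T\g_j|\le C\sqrt{mL}$ for $i\ne j$. The matrix with rows $\g_i^T$ has norm at most $2\sqrt N$.
\item[(A2)] For every $(H,\uu)$, at least $N/4$ indices have $S_i\le H$. (This condition on $(\xi_i,\g_i)$ describes a half-space through the origin.)
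\item[(A3)] At most $m^{0.21}$ of the $\xi_i$ exceed $h_0-1$, and each interval of length $\delta$ in $[h_0-1,h_0]$ contains one of them.
\item[(A4)] If $\xi_i\le h_t$, the projection of $\g_i$ onto $U_t$ has norm at most $Cm^{0.105}$.
\item[(A5)] For all $h$, $\|\sum_{\xi_i\le h}\g_i\|\le C\sqrt{Nm}$.
\end{itemize}
For (A4) and (A5), condition first on the $\xi_i$.

\subsection{Bounds on the iterates}

\begin{lemma}\label{lem:level}
Every iterate satisfies $S_i\ge-m^{-1/2}$ for all $i$, $-m^{-1/2}\le H\le L^2$, and $\|\uu\|\le Lm^{-1/4}$. The starting point has $H\ge L/40$ and all $S_i\ge1$.
\end{lemma}

\begin{proof}
Put $A_0=(\alpha_0/\alpha_c)^2\in[L^2,L^3]$. The steps are descent steps and $G_A$ increases with $A$. So every iterate satisfies
\[
G_A\le G_{A_0}(\sqrt{A_0},\bm0)\le3\sqrt{A_0}
\]
for its current value of $A$. Since $H+H^2/(2\sqrt m)\ge-\sqrt m/2$, this forces $m\max(0,-S_i)\le\sqrt m$. Then (A2) gives $H\ge-m^{-1/2}$, and the other two bounds follow from $G_A\le3\sqrt{A_0}$.

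At the starting point, (A2) gives $\chi(H)/4\le4\sqrt{A_0}$, so $H\ge\sqrt{A_0}/40$. Put $\theta_i=-\chi'(S_i)/N\ge0$. Stationarity reads
\[
\sum_i\theta_i(1-\xi_i/\sqrt m)=1+H/\sqrt m,\qquad\sqrt m\,\uu=\sum_i\theta_i\g_i .
\]
Thus $\sum_i\theta_i\le2$, and (A1) gives $\g_j^T\uu\ge-C\sqrt L$ for every $j$. Hence all $S_j\ge1$.
\end{proof}

The $\uu$-component of a Newton step is
\begin{equation}\label{eq:ustep}
\uu_{t+1}=(1-\eta_t)\uu_t-\frac1{\sqrt m\,N}\sum_ik_i\g_i,\qquad k_i=\eta_t\chi'(S_{t,i})+\chi''(S_{t,i})(S_{t+1,i}-S_{t,i}).
\end{equation}

\begin{lemma}\label{lem:bulk}
If $S_{t,i}\ge1/2$ and $S^0_{t,i}\ge1/2$ whenever $\xi_i\le h$, then
\[
\Big\|\frac1N\sum_{\xi_i\le h}k_i\g_i\Big\|=\Ot(m^{-1/4}).
\]
The same holds with $\chi'(S_{t,i})$ in place of $k_i$.
\end{lemma}

\begin{proof}
Replace each $S$ by $S^0$ in $k_i$. This changes $k_i$ by $\Ot(|\g_i^T\uu_t|+|\g_i^T\uu_{t+1}|)$. By the matrix norm bound in (A1), it changes the average by $\Ot(\|\uu_t\|+\|\uu_{t+1}\|)=\Ot(m^{-1/4})$.

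The new coefficients are values of a function of $\xi_i$ whose supremum and total variation on the relevant range are $\Ot(1)$. Summation by parts and (A5) bound the new average by $\Ot(\sqrt{m/N})$. The proof for $\chi'(S_{t,i})$ is the same.
\end{proof}

\subsection{Number of guarded Newton steps}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
We prove by induction that, for a suitable $r=\Ot(m^{-3/4})$ and all $t\le m^{1/9}$,
\begin{equation}\label{eq:ind}
\operatorname{dist}(\uu_t,U_{t-1})\le(t+1)r,\qquad H_t\ge h_t+3\delta .
\end{equation}
For $t=0$ this follows from stationarity and Lemmas~\ref{lem:level} and~\ref{lem:bulk}.

Suppose the first inequality holds at time $t$. If $\xi_i\le h_{t-1}$, then (A1) and (A4) give
\begin{equation}\label{eq:blind}
|\g_i^T\uu_t|+|H_t\xi_i|/\sqrt m=\Ot\big(m^{0.105-1/4}+m^{1/9-1/4}\big)\le\delta .
\end{equation}
So for these $i$, both $S_{t,i}$ and $S^0_{t,i}$ are within $\delta$ of $H_t-\xi_i$. For $t\ge1$, use (A3) to choose $\xi_i\in[h_{t-1}-\delta,h_{t-1}]$. Since $S_{t,i}\ge-\delta$ by Lemma~\ref{lem:level}, we obtain
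\[
H_t\ge h_{t-1}-3\delta=h_t+3\delta .
\]
This is the second inequality at time $t$.

Now split the sum in \eqref{eq:ustep} into three parts.
\begin{itemize}
\item The terms with $\xi_i>h_t$ lie in $U_t$.
\item At most $m^{0.21}$ terms have $h_0-1<\xi_i\le h_t$. These have $S_{t,i}\ge2\delta$ and $|S_{t+1,i}-S_{t,i}|=\Ot(m^{1/4})$. Their sum, divided by $N$, has norm $\Ot(m^{0.21}\delta^{-3}m^{3/4}/N)\le m^{-1/4}$.
\item The terms with $\xi_i\le h_0-1$ satisfy the hypothesis of Lemma~\ref{lem:bulk}, by \eqref{eq:blind}.
\end{itemize}
Thus $\operatorname{dist}(\uu_{t+1},U_t)\le\operatorname{dist}(\uu_t,U_{t-1})+r$, which completes the induction. In particular, $G_A(H_t,\uu_t)\ge H_t\ge h_0-1$ for every $A$.

It remains to exhibit a better point. Define $h_*$ by $N\Pr[\xi>h_*]=m^{1/3}$, so that $h_0-h_*\to\infty$. Take
\[
H_*=h_*+2,\qquad\uu_*=\frac Lm\sum_{\xi_i>h_*}\g_i .
\]
With high probability $\|\uu_*\|^2=\Ot(m^{-2/3})$. If $\xi_j>h_*$, then $\g_j^T\uu_*=(1+o(1))L$ by (A1). For all other $j$, independence gives $|\g_j^T\uu_*|\le2\sqrt L\,\|\uu_*\|=o(1)$ with high probability.

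Hence all $S_j\ge1$ at this point, and $\min G_A\le h_*+4\le h_0-2$ for $0\le A\le1$. Therefore $f_\alpha(\w_t)-\min f_\alpha\ge\lambda m^{-3/2}$, while $\min f_\alpha\le\lambda/m$.
\end{proof}

\section{Conclusion}\label{sec:concl}

Randomness of the data does not by itself make Newton continuation fast. On tall Gaussian problems, long-step path following meets only a bounded number of new constraints per step on average, and it must meet $\Omega(m/\log N)$ of them to reduce the gap by a constant factor. The hyperbolic smoothing of the hinge loss suffers from a similar obstruction.

The results are asymptotic. The exponents $1/10$ and $1/9$ have not been optimized, and the proofs give no useful bound at moderate problem sizes. Theorems~\ref{thm:touch} and~\ref{thm:lower} assume a central starting pair with $z_0$ fixed, and a common primal and dual step length. They do not cover infeasible starts, higher-order correctors or weighted barriers.

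Both proofs concern smoothing functions whose derivatives decay only algebraically away from the margin. Whether exponentially decaying ones, such as $\alpha\log(1+e^{-s/\alpha})$, avoid the obstruction is not settled here.

\begin{thebibliography}{99}

\bibitem{ABGJ} X. Allamigeon, P. Benchimol, S. Gaubert, and M. Joswig, \emph{Log-barrier interior point methods are not strongly polynomial}, SIAM J. Appl. Algebra Geom. 2 (2018), pp. 140--178.

\bibitem{AJPY} K.M. Anstreicher, J. Ji, F.A. Potra, and Y. Ye, \emph{Probabilistic analysis of an infeasible-interior-point algorithm for linear programming}, Math. Oper. Res. 24 (1999), pp. 176--192.

\bibitem{BBL} S. Boucheron, O. Bousquet, and G. Lugosi, \emph{Theory of classification: A survey of some recent advances}, ESAIM Probab. Stat. 9 (2005), pp. 323--375.

\bibitem{DS} K.R. Davidson and S.J. Szarek, \emph{Local operator theory, random matrices and Banach spaces}, in Handbook of the Geometry of Banach Spaces, Vol. I, North-Holland, 2001, pp. 317--366.

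\bibitem{DNT} A. Deza, E. Nematollahi, and T. Terlaky, \emph{How good are interior point methods? Klee--Minty cubes tighten iteration-complexity bounds}, Math. Program. 113 (2008), pp. 1--14.

\bibitem{EHOS} I. Emirahmetoglu, J. Hajewski, S. Oliveira, and D.E. Stewart, \emph{A smoothing algorithm for $\ell^1$ support vector machines}, arXiv:2401.09431 (2024).

\bibitem{FM} M.C. Ferris and T.S. Munson, \emph{Interior-point methods for massive support vector machines}, SIAM J. Optim. 13 (2002), pp. 783--804.

\bibitem{KMY} M. Kojima, S. Mizuno, and A. Yoshise, \emph{A primal-dual interior point algorithm for linear programming}, in Progress in Mathematical Programming, Springer, 1989, pp. 29--47.

\bibitem{LS} Y.T. Lee and A. Sidford, \emph{Solving linear programs with $\sqrt{\mathrm{rank}}$ linear system solves}, arXiv:1910.08033 (2019).

\bibitem{MTY} S. Mizuno, M.J. Todd, and Y. Ye, \emph{On adaptive-step primal-dual interior-point algorithms for linear programming}, Math. Oper. Res. 18 (1993), pp. 964--981.

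\bibitem{Powell} M.J.D. Powell, \emph{On the number of iterations of Karmarkar's algorithm for linear programming}, Math. Program. 62 (1993), pp. 153--197.

\bibitem{TY} M.J. Todd and Y. Ye, \emph{A lower bound on the number of iterations of long-step primal-dual linear programming algorithms}, Ann. Oper. Res. 62 (1996), pp. 233--252.

\bibitem{Ye} Y. Ye, \emph{Toward probabilistic analysis of interior-point algorithms for linear programming}, Math. Oper. Res. 19 (1994), pp. 38--52.

\end{thebibliography}
\end{document}
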